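# A short proof of the conditional convergence theorem of Lim and Moore for semi-infinite linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the potential reduction method of Lim and Moore for semi-infinite linear programming on a Hilbert space. Their main theorem gives weak convergence of the iterates. It assumes a bounded feasible set with a strictly feasible point, strict feasibility of the bound update, and convergence of the discretized algorithms uniformly in the mesh. We give a short, self-contained proof that under these assumptions the iterates, whenever they are defined, converge in norm to an optimal solution. The starting point is that the assumptions on the feasible set force the space of variables to be finite-dimensional.

## 1 Introduction

An interior point method for linear programming can be applied to a continuum of constraints by replacing the sum in its barrier with an integral. The usual convergence proof is then lost, because the potential need not fall by a fixed amount at each step. In this paper we study the method that Lim and Moore [3] obtained in this way from an algorithm of Ye [10].

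Ferris and Philpott [1, 2] extended affine scaling to semi-infinite problems and related the extension to its discretizations. Todd [7] identified interior point methods that have natural semi-infinite limits. Vanderbei [9] showed that semi-infinite affine scaling can converge to a non-optimal point. Lim and Moore obtain convergence by assuming that the discretized algorithms converge uniformly in the mesh. They state weak convergence [3, Theorem 4.1], and strong convergence if the discrete optimal solutions are also assumed to converge [3, Theorem 4.2]. Their argument passes through seven auxiliary results, and the principal proofs are deferred to a manuscript in preparation. We have not seen that manuscript and know of no other proof.

We obtain both theorems under the assumptions of the first, from two lemmas. Lemma 2.1 is an inequality showing that the constraint vectors on one finite grid already span the space of variables. This removes the varying subspaces and the weak topology, and reduces convergence of the Newton directions to continuity of matrix inversion. Lemma 4.1 passes to the limit in a single iteration. The iterates are then shown directly to form a Cauchy sequence. No prior result on convergence of the discrete optimal values or solutions is needed, and the extra assumption of [3, Theorem 4.2] becomes a conclusion.

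The comparison with discretized runs is the idea of Lim and Moore, and our tools are classical. Lemma 2.1 is a form of Riesz's theorem on compact balls. Smith and Ryan [6] note a related conflict between compactness and infinite dimension in the hypotheses of a simplex method. Lemma 4.1 uses standard stability arguments for minimizers (see [5, Chapter 7]), and the last step is the Moore–Osgood interchange of limits. All these arguments are given in full.

## 2 Semi-infinite LP and its discretization

Let $X$ be a closed subspace of a real Hilbert space and let $T=\{1,\dots,m\}\times[0,1]$. Let $a:T\to X$ and $b:T\to\mathbf R$ be continuous, and let $c\in X$. With $s(t,x)=b(t)-\langle a(t),x\rangle$, the problem is

$$(P)\qquad \langle c,x\rangle\to\min,\qquad x\in F=\{x\in X: s(\cdot,x)\ge0\text{ on }T\}.$$

We call $x$ *strictly feasible* if $s(\cdot,x)>0$ on $T$. The following are Assumptions 2.2 and 2.3 of [3].

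**Assumption 2.1** *There is a strictly feasible point.*

**Assumption 2.2** *For some $M>0$, every $x\in F$ satisfies $\|x\|\le M$.*

The grids $T_N=\{1,\dots,m\}\times\{j2^{-N}:1\le j\le 2^N\}$ are nested, and their union is dense in $T$. Let $X_N=\operatorname{span}a(T_N)$ and let $c_N$ be the orthogonal projection of $c$ onto $X_N$. The discretized problem is

$$(P_N)\qquad \langle c_N,x\rangle\to\min,\qquad x\in F_N=\{x\in X: s(\cdot,x)\ge0\text{ on }T_N\}.$$

**Lemma 2.1** *Under Assumptions 2.1 and 2.2, there are $\kappa>0$ and $N_0$ such that*

$$\max_{t\in T_N}\langle a(t),d\rangle\ge\kappa\|d\|\qquad(d\in X,\ N\ge N_0).\tag{1}$$

*Consequently $X$ is finite-dimensional. For $N\ge N_0$ we have $X_N=X$ and $c_N=c$, and the sets $F_N$ are uniformly bounded.*

**Proof:** Let $\hat x$ be strictly feasible and put $\kappa=\min_T s(\cdot,\hat x)/(6M)>0$. If $\|d\|=1$, then $\hat x+3Md$ has norm greater than $M$, so it violates some constraint $t$. For this $t$ we have $\langle a(t),d\rangle>2\kappa$. By uniform continuity, for large $N$ every point of $a(T)$ is within $\kappa$ of a point of $a(T_N)$. This gives (1).

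By (1), a vector of $X$ orthogonal to the finite-dimensional space $X_N$ is zero, so $X_N=X$. Also by (1), $\kappa\|y\|\le\max_T b$ for $y\in F_N$. ∎

From now on Assumptions 2.1 and 2.2 are in force and $N\ge N_0$.

## 3 Algorithm

Let $\nu$ be Lebesgue measure on each of the $m$ intervals of $T$, and let $\nu_N$ give mass $2^{-N}$ to each point of $T_N$. Fix any $\rho>0$. For $x\in F$ with $\langle c,x\rangle>z$, the potential is

$$\phi(x,z)=\rho\ln(\langle c,x\rangle-z)-\int\ln s(t,x)\,d\nu\ \in(-\infty,+\infty].$$

For strictly feasible $x$, put

$$g(x)=\int\frac{a(t)}{s(t,x)}\,d\nu,\qquad Q(x)=\int\frac{a(t)\otimes a(t)}{s(t,x)^2}\,d\nu .$$

The operator $Q(x)$ is positive definite, by (1) and continuity of $a$. The gradient of the potential and the search direction are

$$\nabla\phi=\frac{\rho\,c}{\langle c,x\rangle-z}+g(x),\qquad \pi(x,z)=\frac{Q(x)^{-1}\nabla\phi}{\langle Q(x)^{-1}\nabla\phi,\nabla\phi\rangle^{1/2}}.$$

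The bound $z$ is updated using the dual estimate

$$f(x,\zeta,t)=\frac{\mu\, s(t,x)-\langle a(t),Q(x)^{-1}(c+\mu g(x))\rangle}{s(t,x)^2},\qquad \mu=\frac{\langle c,x\rangle-\zeta}{\rho}.\tag{2}$$

This is [3, (12)], with the sign between its two terms fixed by the dual equation $c+\int af\,d\nu=0$. The update problem at $(x,z)$ is

$$(ZP)\qquad \zeta\to\max,\qquad \zeta\ge z,\quad f(x,\zeta,\cdot)\ge0\text{ on }T.$$

By (1), $f\ge0$ forces $\mu\ge0$. Hence every feasible $\zeta$ lies in $[z,\langle c,x\rangle]$, and $(ZP)$ has a solution whenever it is feasible.

**Algorithm $(P)$:** Given $(x^0,z^0)$, repeat for $k=0,1,\dots$

1. Let $z^{k+1}$ solve $(ZP)$ at $(x^k,z^k)$. If $(ZP)$ is infeasible, let $z^{k+1}=z^k$.
2. Let $x^{k+1}$ be the minimizer of $\phi(\cdot,z^{k+1})$ on the segment $L_k=F\cap\{x^k-\beta\pi(x^k,z^{k+1}):\beta\ge0\}$.

The infeasible case of step 1 is not discussed in [3], and allowing it only enlarges the class of sequences covered.

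As in [3], the theorem concerns infinite sequences produced by the algorithm, which we call *runs*. Thus the stopping test is omitted, and every expression in the algorithm is defined. Explicitly, $x^k$ is strictly feasible, $\nabla\phi(x^k,z^{k+1})\ne0$, the gap $\langle c,\cdot\rangle-z^{k+1}$ is positive on $L_k$, and step 2 specifies a single point.

**Algorithm $(P_N)$** is the same algorithm with $T_N,\nu_N,F_N$ in place of $T,\nu,F$. Its quantities carry a subscript $N$. The remarks on $Q$ and $(ZP)$ apply to it too, again by (1).

The next remark is not used in the convergence proof. It shows that the last two requirements on a run cost nothing when $\rho\ge m$, which includes the range used in Ye's method. For Karmarkar's potential, unimodality of this kind goes back to Todd and Burrell [8].

**Remark 3.1** Let $\rho\ge m$. Suppose $\phi(\cdot,z)$ is stationary along a line at a strictly feasible point $x$ with positive gap. For another feasible point $y$ of the line, put

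$$u(t)=\frac{s(t,y)}{s(t,x)},\qquad v=\frac{\langle c,y\rangle-z}{\langle c,x\rangle-z}.$$

Stationarity reads $\rho v=(\rho-m)+\int u\,d\nu$. Here $u\ge0$, and $u-1$ takes both signs by (1). Hence $v>0$, and Jensen's inequality gives $\rho\ln v>\int\ln u\,d\nu$. Thus $y$ has positive gap and $\phi(y,z)>\phi(x,z)$.

## 4 Convergence results

Let $(x^k,z^k)$ be a run of Algorithm $(P)$, let $(x_N^k,z_N^k)$ be runs of Algorithm $(P_N)$, and let $x_N^*$ be optimal for $(P_N)$. The runs start from matching data: $x_N^0$ is the projection of $x^0$ onto $X_N$, and $z_N^0\to z^0$ (see Remark 4.1). By Lemma 2.1, $x_N^0=x^0$.

The remaining hypotheses are Assumptions 4.2 and 4.3 of [3]. We need the second only along the run.

**Assumption 4.1** *For each $\epsilon>0$ there are $K$ and $\bar N$ such that $\|x_N^k-x_N^*\|<\epsilon$ whenever $k>K$ and $N>\bar N$.*

**Assumption 4.2** *Whenever $z^{k+1}$ solves $(ZP)$ at $(x^k,z^k)$, there are $\zeta<z^{k+1}$, arbitrarily close to $z^{k+1}$, with $f(x^k,\zeta,\cdot)>0$ on $T$.*

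We use two elementary facts. Suppose $h_N\to h$ uniformly on $T$, possibly along a subsequence, and $h$ is continuous.

- **(a)** $\int h_N\,d\nu_N\to\int h\,d\nu$, by convergence of Riemann sums.
- **(b)** If $h_N\ge0$ on $T_N$, then $h\ge0$ on $T$, since the grids are nested and have dense union.

**Lemma 4.1** *Under Assumptions 2.1, 2.2 and 4.2, $(x_N^k,z_N^k)\to(x^k,z^k)$ as $N\to\infty$, for each $k$.*

**Proof:** The claim holds for $k=0$. Assume it for $k$, drop the superscript $k$, and write $+$ for $k+1$.

The slacks $s(\cdot,x_N)$ converge uniformly to $s(\cdot,x)>0$. By (a), $g_N(x_N)\to g(x)$ and $Q_N(x_N)\to Q(x)$. These are invertible operators on one finite-dimensional space, so $Q_N(x_N)^{-1}\to Q(x)^{-1}$. By (2),

$$f_N(x_N,\zeta_N,\cdot)\to f(x,\zeta,\cdot)\quad\text{uniformly on }T\text{ whenever }\zeta_N\to\zeta.\tag{3}$$

*The bound.* Since $z_N\le z_N^+\le\langle c,x_N\rangle$, the sequence $z_N^+$ is bounded. Let $\zeta\ge z$ be the limit of a subsequence.

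If $\zeta>z^+$, then $z_N^+>z_N$ far along the subsequence, so $f_N(x_N,z_N^+,\cdot)\ge0$ on $T_N$. By (3) and (b), $\zeta$ is feasible for $(ZP)$. This contradicts the definition of $z^+$.

If $\zeta<z^+$, then $z^+>z$, so $z^+$ solves $(ZP)$. Assumption 4.2 gives $\zeta'>\zeta$ with $f(x,\zeta',\cdot)>0$ on the compact set $T$. By (3), $\zeta'$ is feasible for $(ZP_N)$ for large $N$. Then $z_N^+\ge\zeta'>\zeta$, again a contradiction.

Therefore $z_N^+\to z^+$. It follows that $\pi_N:=\pi_N(x_N,z_N^+)$ converges to $\pi:=\pi(x,z^+)\neq0$.

*The line search.* Write $x^+=x-\beta\pi$ and $x_N^+=x_N-\beta_N\pi_N$. By Lemma 2.1 the points $x_N^+$ are bounded, and hence so are the $\beta_N$. Let $y$ be the limit of a subsequence of $x_N^+$. It lies on the search ray, and it lies in $F$ by (b). So $y\in L_k$.

The points $x_N-\beta\pi_N$ tend to the strictly feasible point $x^+$, so they compete in the discrete line search for large $N$. Also, for each $\delta>0$ we have $s(\cdot,x_N^+)\le s(\cdot,y)+\delta$ far along the subsequence. Using (a) twice along that subsequence,

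$$
\begin{aligned}
\rho\ln(\langle c,y\rangle-z^+)-\int\ln(s(t,y)+\delta)\,d\nu
&\le\liminf\phi_N(x_N^+,z_N^+)\\
&\le\lim\phi_N(x_N-\beta\pi_N,z_N^+)=\phi(x^+,z^+).
\end{aligned}
$$

As $\delta\downarrow0$, monotone convergence gives $\phi(y,z^+)\le\phi(x^+,z^+)$. Since $x^+$ is the minimizer on $L_k$, we have $y=x^+$. Hence $x_N^+\to x^+$. ∎

**Theorem 4.1** *Let the runs be as above, and let Assumptions 2.1, 2.2, 4.1 and 4.2 hold. Then $x^k$ converges in norm to an optimal solution $x^*$ of $(P)$. Moreover, $x_N^*\to x^*$ in norm.*

**Proof:** Given $\epsilon>0$, take $K$ from Assumption 4.1. By Lemma 4.1,

$$\limsup_{N\to\infty}\|x^k-x_N^*\|\le\epsilon\qquad(k>K).\tag{4}$$

Hence $\|x^k-x^l\|\le2\epsilon$ for $k,l>K$. The iterates are therefore Cauchy, and converge to a point $x^*$ of the closed set $F$. By (4), $\limsup_N\|x^*-x_N^*\|\le3\epsilon$ for every $\epsilon$, so $x_N^*\to x^*$.

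Every $y\in F$ belongs to $F_N$, so $\langle c,x_N^*\rangle\le\langle c,y\rangle$. In the limit, $\langle c,x^*\rangle\le\langle c,y\rangle$. ∎

Norm convergence implies weak convergence and convergence of the costs, so this proves Theorem 4.1, Corollary 4.1 and Theorem 4.2 of [3]. That paper treats the optimal solution as unique, and in that case it is our $x^*$. If there are several optimal solutions, the limit is the one selected by the $x_N^*$.

**Remark 4.1** The starting bounds $z_N^0$ are not tied to $z^0$ in [3], where the update problems are taken to be solvable. In that case the condition $z_N^0\to z^0$ is no restriction. Indeed, Assumption 4.2 gives $\zeta$ with $f(x^0,\zeta,\cdot)>0$. The derivation of (3) uses only $x_N\to x$, so $f_N(x^0,\zeta,\cdot)>0$ for large $N$. For these $N$, replacing $z^0$ and $z_N^0$ by $\zeta$ changes neither $z^1$, nor $z_N^1$, nor any later iterate.

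## 5 Examples

The two examples below concern the scope of the theorem and play no part in its proof. In both we use the following consequence of (1) and (2). For $c\ne0$,

$$f(x,\zeta,\cdot)\ge0\text{ on }T\iff \mu>0\ \text{ and }\ x+Q^{-1}g+\mu^{-1}Q^{-1}c\in F.\tag{5}$$

**Example 5.1** *The update $(ZP)$ need not give a lower bound.* Minimize $x\in\mathbf R$ subject to $-x\le0$ and $x\le1$. Here $g=(1-x)^{-1}-x^{-1}$ and $Q=x^{-2}+(1-x)^{-2}$. The largest $\mu^{-1}$ allowed by (5) is $(1-x)Q-g=x^{-2}$. From $(x,0)$ with $0<x<\min\{1,1/\rho\}$, the update therefore returns $x-\rho x^2$, which exceeds the optimal value $0$.

Our proof never uses that $z^k$ is a lower bound. It also covers a safeguarded algorithm, in which the output $\hat z$ of step 1 is replaced by

$$z^{k+1}=\max\Big\{z^k,\ \min\Big\{\hat z,\ -\int b(t)f(x^k,\hat z,t)\,d\nu\Big\}\Big\},$$

and likewise for $(P_N)$. This rule preserves lower bounds, because $f\ge0$ gives $\langle c,y\rangle=-\int\langle a,y\rangle f\,d\nu\ge-\int bf\,d\nu$ for $y\in F$. The proof of Lemma 4.1 gives $\hat z_N\to\hat z$, and then (3) and (a) give $z_N^{k+1}\to z^{k+1}$. The rest is unchanged. So Theorem 4.1 also holds for safeguarded runs satisfying its assumptions, with $\hat z$ in place of $z^{k+1}$ in Assumption 4.2.

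**Example 5.2** *Assumption 4.1 cannot be omitted from Theorem 4.1.* We use the disc, a test problem of Powell [4], and find a failure like the one in [9]. The example relies on our convention for an infeasible $(ZP)$.

Take $X=\mathbf R^2$, $m=1$, $a(\eta)=(\cos2\pi\eta,\sin2\pi\eta)$, $b=1$, $c=(0,1)$, $z^0=-1$ and any $\rho>1$. Then $F$ is the unit disc and the optimal solution is $(0,-1)$. With $q=q(x)=(1-\|x\|^2)^{1/2}$, a classical integral gives $\int\ln s\,d\nu=\ln\frac{1+q}2$. Differentiating, $g=x/(q(1+q))$, and $Q$ has radial and tangential eigenvalues

$$\frac{1+q-q^2}{q^3(1+q)}\qquad\text{and}\qquad\frac1{q(1+q)}.$$

Let $x$ tend to $p=(1,0)$ from inside the disc. In radial and tangential coordinates at $x$,

$$Q^{-1}g=\big(q^2+o(q^2),\,0\big),\qquad Q^{-1}c=\big(o(q^3),\,q+o(q)\big).$$

The line in (5) is thus at distance $1+q^2/2+o(q^2)>1$ from the origin. Near $p$, therefore, $(ZP)$ is infeasible and the bound stays at $-1$.

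Let $e$ be the unit vector along $-\pi(x,-1)$. Then $e\to-c$ and $\langle x,e\rangle\sim-q/\rho$. On the chord through $x$ in direction $e$, the quantity $q(y)^2+\langle y,e\rangle^2$ is a constant $h^2\sim(1+\rho^{-2})q^2$, and the chord has length $2h$. The slope of $\phi$ along it is

$$\frac{\rho\langle c,e\rangle}{\langle c,y\rangle+1}+\frac{\langle y,e\rangle}{q(y)(1+q(y))}.$$

This is negative at $x$ and tends to $+\infty$ at the far end. By Remark 3.1, its zero is the next iterate $x^+$. There $\langle x^+,e\rangle\sim\rho\,q(x^+)$, so $(1+\rho^2)q(x^+)^2\sim h^2$. Hence $q(x^+)\sim q(x)/\rho$.

Fix $\theta\in(1/\rho,1)$. We have shown that for some $R\in(0,1)$, every interior point $x$ within $R$ of $p$ has infeasible $(ZP)$ and satisfies

$$q(x^+)\le\theta q(x),\qquad\|x^+-x\|\le3q(x).$$

Choose an interior $x^0$ with $\|x^0-p\|+3q(x^0)/(1-\theta)<R$. By induction the run stays within $R$ of $p$. Its step lengths are summable, so it converges, and the limit is not optimal. Assumptions 2.1 and 2.2 hold, and Assumption 4.2 holds vacuously.

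## References

[1] M.C. Ferris and A.B. Philpott. An interior point algorithm for semi-infinite linear programming. *Mathematical Programming*, 43, 1989, pp 257–276.

[2] M.C. Ferris and A.B. Philpott. On affine scaling and semi-infinite programming. *Mathematical Programming*, 56, 1992, pp 361–364.

[3] A.E.B. Lim and J.B. Moore. A potential reduction interior point method for semi-infinite linear programming on a Hilbert space. Department of Systems Engineering, The Australian National University.

[4] M.J.D. Powell. On the number of iterations of Karmarkar's algorithm for linear programming. *Mathematical Programming*, 62, 1993, pp 153–197.

[5] R.T. Rockafellar and R.J-B. Wets. *Variational Analysis*. Springer, 1998.

[6] R.L. Smith and C.T. Ryan. A geometric simplex method in infinite-dimensional spaces. arXiv:2603.06948, 2026.

[7] M.J. Todd. Interior-point algorithms for semi-infinite programming. *Mathematical Programming*, 65, 1994, pp 217–245.

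[8] M.J. Todd and B.P. Burrell. An extension of Karmarkar's algorithm for linear programming using dual variables. *Algorithmica*, 1, 1986, pp 409–424.

[9] R.J. Vanderbei. Affine-scaling trajectories associated with a semi-infinite linear program. *Mathematics of Operations Research*, 20, 1995, pp 163–174.

[10] Y. Ye. An $O(n^3L)$ potential reduction algorithm for linear programming. *Mathematical Programming*, 50, 1991, pp 239–258.
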